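\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\md}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A direct solution of baccara chemin de fer\\ dealt from a finite shoe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the parlor game of baccara chemin de fer, dealt without replacement from $d$ decks, with each side free to use the composition of its own hand. Ethier and G\'amez found optimal strategies and the value for every $d\ge1$ by a computer-assisted argument. We prove their theorem directly, by finding the sign of the gain from drawing at each decision. The proof rests on one counting formula and two elementary estimates, and the remaining arithmetic is printed in three tables that can be checked by hand. It also shows that the optimal strategies are unique, as Ethier and G\'amez suspected, and it corrects a misprint in the value for $d=1$.\medskip\par
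\noindent\textit{AMS 2020 subject classification}: Primary 91A05; secondary 91A60.\smallskip\par
\noindent\textit{Key words and phrases}: baccara, finite shoe, best response, effects of removal, uniqueness.
\end{abstract}

\section{Introduction}

Kemeny and Snell (1957) solved baccara chemin de fer for cards dealt with replacement and decisions based on totals. Downton and Lockwood (1975), using an algorithm of Foster (1964), treated shoes of up to eight decks and let Banker take account of his individual cards. Ethier and G\'amez (2013) gave Player the same freedom and obtained a solution for every number of decks. They called this version Model B3, and it is the only one considered here.

Their proof compares Banker's two moves in 484 situations against each of Player's 32 pure strategies and deletes the dominated Banker strategies, which leaves at least $2^{18}$. It then locates a $2\times2$ kernel with the help of the Downton--Lockwood model and confirms it by Foster's algorithm. These steps are carried out by computer algebra. Uniqueness was left open, and Ethier and Lee (2023), who extended the method to the game with a commission, report it as still unproved.

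We take the strategies from Ethier and G\'amez and show that each is a best response to the other. There is no payoff matrix, dominance reduction, auxiliary model, or algorithm. Three observations keep the verification small.
\begin{itemize}
\item If the hidden two-card hand is counted last, the number of ways to deal it has a short closed form.
\item For a given Banker total, a given third card either never hurts Banker or never helps him. This yields a one-sided estimate that settles 412 of his 440 decisions after a Player draw, for all $d$ at once.
\item If Banker copies Player's drawing rule, the game is fair. The value is therefore a sum over the situations in which he does otherwise.
\end{itemize}
Some arithmetic must remain, since the theorem asserts explicit rational functions of $d$. Ours is based on 133 cubic polynomials and a table of small integers. All are printed, together with the formulas that produce them.

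Several ingredients are old. The additivity of the payoff in Banker's decisions underlies all the papers above. Describing a strategy by one probability per decision goes back to Kuhn (1953), and Deloche and Oguer (2007) solved the Kemeny--Snell model in extensive form. Effects of card removal, and comparison with a copied drawing rule, are familiar from blackjack (Griffin 1979).

Here are the rules. Put $n:=4d$. The shoe holds $4n$ cards of value 0 and $n$ of each value $1,\dots,9$. A hand's total is the sum of its values modulo 10. Player and Banker each receive two concealed cards. Unless one of the totals is 8 or 9, first Player and then Banker may take a third card. Player must draw on 0--4 and stand on 6--7, so he has a choice only with the hands $(0,5)$, $(1,4)$, $(2,3)$, $(6,9)$, $(7,8)$. Banker chooses freely in each \textit{situation} $(a,b,k)$, where $(a,b)$ is his hand and $k$ is Player's third card, or $\varnothing$ if Player stood. There are $44\times11=484$ situations. Player's payoff is the sign of his final total minus Banker's.

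Section \ref{prelim} gives an optimality criterion and the counting formula, and Section \ref{eval} computes the gains from drawing. Sections \ref{banker} and \ref{player} find the two best responses. Section \ref{solution} states the solution and computes the value.

\section{Preliminaries}\label{prelim}

The first lemma is the usual best-response test, with strict inequalities.

\begin{lemma}\label{test}
Let $V(\sigma,\tau)$ be defined on a product of two finite-dimensional unit cubes, and be affine in $\sigma$ (the maximizer's choice) and in $\tau$ (the minimizer's). Let $\sigma^*$ and $\tau^*$ each have exactly one coordinate in $(0,1)$, called $p$ and $q$ respectively. Suppose that, at $(\sigma^*,\tau^*)$,
\begin{itemize}
\item[\rm(i)] $\partial V/\partial p=\partial V/\partial q=0$ and $\partial^2V/\partial p\,\partial q\ne0$;
\item[\rm(ii)] the derivative in any other coordinate of $\sigma$ is positive if that coordinate is $1$ and negative if it is $0$, and the reverse holds for $\tau$.
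\end{itemize}
Then $\sigma^*$ and $\tau^*$ are the unique optimal strategies.
\end{lemma}

\begin{proof}
The best responses to $\tau^*$ are the points that agree with $\sigma^*$ except possibly in $p$, and likewise with the roles exchanged. So $(\sigma^*,\tau^*)$ is a saddle point. If $\sigma$ is optimal, then $(\sigma,\tau^*)$ is also a saddle point. Hence $\sigma$ agrees with $\sigma^*$ except possibly in $p$, and $\partial V/\partial q=0$ at $\sigma$. By (i) this determines $p$. The same argument applies to $\tau^*$.
\end{proof}

Write $\md{i}\in\{0,\dots,9\}$ for $i$ modulo 10, and put $\omega_0:=4$ and $\omega_c:=1$ for $c\ne0$. When a list $R$ of cards has been removed, $\rho_c$ is the number of them of value $c$, and $w_c:=n\omega_c-\rho_c$ is the number left. We use the same letter for a card and its value. For $0\le c,s\le9$, let
$$
W_s:=\begin{cases}25&s=0,\\16&s\ne0,\end{cases}\qquad
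Z_s:=\begin{cases}5&s=0,\\2&s=2,4,6,8,\\0&s\text{ odd},\end{cases}\qquad
M(c,s):=\begin{cases}8&c=s,\\2&c\ne s.\end{cases}
$$

\begin{lemma}\label{count}
Remove a list $R$ of at most three cards, and let $f(s,l)$, $0\le s,l\le9$, be an array with $f(s,0)=0$. The sum of $f(\md{x+y},l)$ over all ordered triples $(x,y,l)$ of distinct remaining cards is
\begin{equation}\label{S}
S(f;R)=\sum_{l=1}^9(n-\rho_l)\Gamma(l),\qquad \Gamma(l):=\gamma(l)n^2-\beta(l)n+r(l),
\end{equation}
where, with $c_1,c_2,\dots$ denoting the list $R$ followed by $l$,
$$
\gamma(l):=\sum_sW_sf(s,l),\quad
\beta(l):=\sum_s\Big(Z_s+\sum_iM(c_i,s)\Big)f(s,l),\quad
r(l):=2\sum_{i\le i'}f(\md{c_i+c_{i'}},l).
$$
Let $S^\circ(f;R)$ be the same sum without the triples in which $\{x,y\}$ is $\{1,4\}$ or $\{2,3\}$. It is given by the same formula with $W_5=12$, with $M(c,5)=0$ for $1\le c\le4$, and with the pairs $\{1,4\}$ and $\{2,3\}$ omitted from $r(l)$.
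\end{lemma}

\begin{proof}
Choose $l$ first and remove it too. For a symmetric function $\phi$, the sum over ordered pairs of distinct remaining cards is $\sum_{x,y}w_xw_y\phi(x,y)-\sum_xw_x\phi(x,x)$. This expands to
$$
n^2\sum_{x,y}\omega_x\omega_y\phi(x,y)-n\Big(\sum_x\omega_x\phi(x,x)+2\sum_i\sum_y\omega_y\phi(c_i,y)\Big)+2\sum_{i\le i'}\phi(c_i,c_{i'}).
$$
Take $\phi(x,y)=f(\md{x+y},l)$, replaced by 0 on the omitted hands, to get $\Gamma(l)$.
\end{proof}

\section{Evaluation of the gains from drawing}\label{eval}

Deal six cards in advance: $x,y$ and a possible third card $k$ for Player, and $a,b$ and a possible third card $l$ for Banker. By exchangeability, reserving cards in this way does not affect the expected payoff. Throughout, $j:=\md{a+b}$.

Each side makes at most one decision in a deal. A pair of mixed strategies therefore matters only through the drawing probabilities $\sigma(x,y)$ and $\tau(a,b,k)$. Let $V(\sigma,\tau)$ be Player's expected payoff multiplied by the number of deals, $(13n)_6=13n(13n-1)\cdots(13n-5)$. It is affine in each argument.

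Let $\sigma_p$ be the Player strategy that
\begin{equation}\label{sigma}
\text{draws on $(0,5)$, $(6,9)$, $(7,8)$, stands on $(2,3)$, and draws on $(1,4)$ with probability $p$.}
\end{equation}
Let $\bar\tau$ be the customary Banker rule, which draws exactly when $j\le J_k$:
\begin{equation}\label{custom}
\begin{array}{c|ccccccccccc}
k&0&1&2&3&4&5&6&7&8&9&\varnothing\\\hline
J_k&3&3&4&4&5&5&6&6&2&3&5
\end{array}
\end{equation}

If Player's final total is $t$, Banker's gain from adding $l$ to a total of $j$ is
$$
g_j(t,l):=\sgn(t-j)-\sgn(t-\md{j+l}).
$$
This is at most 2 in absolute value and vanishes for $l=0$. Whatever $t$ may be, it is zero or has the sign of $\md{j+l}-j$. Its sum over the cards $l$ left after removing $R$ is
\begin{equation}\label{one}
nH_j(t)-\sum_{c\in R}g_j(t,c),\qquad H_j(t):=\sum_{l=1}^9g_j(t,l)=10\sgn(t-j)+9-2t.
\end{equation}

\textit{Banker's gain.} In a situation $I$, against $\sigma_p$, we have
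\begin{equation}\label{dB}
\partial V/\partial\tau(I)=-m(I)F_p(I),
\end{equation}
where $m(I)>0$ and $F_p(I)$ are as follows. If $k\ne\varnothing$, then $m(a,b,k)$ is the number of ways to deal Banker's hand, in either order, followed by $k$. For example, $m(0,3,8)=8n^3$ and $m(3,3,6)=n^2(n-1)$. With $R=(a,b,k)$ removed,
\begin{align}
F_0(a,b,k)&=S^\circ(f;R),\qquad f(s,l):=1_{\{s\le5\}}\,g_j(\md{s+k},l),\label{F0}\\
F_p(a,b,k)&=F_0(a,b,k)+2p\,w_1w_4\Big(nh_5-\sum_{c=a,b,k,1,4}f(5,c)\Big),\label{Fp}
\end{align}
where $h_s:=\sum_lf(s,l)=1_{\{s\le5\}}H_j(\md{s+k})$.

If Player stands, $m(a,b,\varnothing)$ is the number of ways to deal Banker's hand, multiplied by $13n-5$ for the unused card. Then $F_p(a,b,\varnothing)$ is the sum of (\ref{one}), with $t=\md{x+y}$ and $R=(a,b,x,y)$, over the ordered pairs of other cards $(x,y)$ with $t\le7$, each weighted by $1-\sigma_p(x,y)$. Only 13 Player hands occur in this sum.

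Table \ref{tabF} lists the values of $F_0$ that we need. For example, at $(3,3,6)$, for $l=1,\dots,9$,
\begin{align*}
\gamma&=(41,73,105,-65,-37,-25,-25,-25,-25),\\
\beta&=(27,45,75,-33,-23,-13,-13,-13,-13),\\
r&=(0,2,4,-2,-2,0,-4,0,0),
\end{align*}
so $F_0=n\sum_l\Gamma(l)-2\Gamma(3)-\Gamma(6)=17n^3-224n^2+135n-8$. At $(0,6,\varnothing)$, Player's totals 5, 6, 7 contribute $-44n^3+12n^2$, $-48n^3+64n^2-28n+4$, and $80n^3-30n^2+2n$.

\begin{table}[tb]
\caption{\label{tabF}Banker's gain $F_0(a,b,k)=An^3+Bn^2+Cn+D$. Under each hand $(a,b)$ are $B,C,D$. The rows marked $*$ are used to prove optimality. The others are needed only for the value.}
\begin{center}\footnotesize\setlength{\arraycolsep}{3pt}
$\begin{array}{lr|cccccc}\hline
k&A&(0,3)&(1,2)&(4,9)&(5,8)&(6,7)&\\\hline
8*&-17&69,-36,2&63,-44,6&127,-70,2&80,-65,6&89,-90,46&\\\hline
&&(0,4)&(1,3)&(2,2)&(5,9)&(6,8)&(7,7)\\\hline
0&-141&41,28,-8&91,2,-8&79,18,-24&1,38,-8&264,-137,24&255,-114,24\\
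1*&-23&-107,70,-10&-65,90,-28&-21,136,-74&-95,58,-8&181,-114,22&197,-78,2\\
8&-137&106,-25,0&117,-38,2&117,-46,6&121,-38,-10&277,-158,34&277,-206,94\\
9&-219&183,-46,2&173,-42,2&173,-64,6&142,-57,6&341,-172,40&341,-196,54\\\hline
&&(0,5)&(6,9)&(7,8)&(1,4)&(2,3)&\\\hline
0&-421&438,-153,20&413,-140,20&413,-148,24&&&\\
1&-343&337,-136,22&368,-133,16&359,-106,10&&&\\
2&-225&235,-76,6&267,-88,4&274,-63,-16&&&\\
3&-107&13,-4,6&21,-6,6&62,-45,16&&&\\
4*&11&-89,24,6&-96,45,-4&-71,44,-12&-367,246,-14&-431,260,-6&\\
5&219&&&&-324,103,-2&-324,95,2&\\
6&267&&&&-302,121,-18&-311,96,-2&\\
7&65&&&&-115,70,-10&-108,49,-10&\\
8&-137&245,-126,18&189,-96,18&169,-110,34&&&\\
9&-339&415,-164,18&347,-150,34&343,-152,32&&&\\
\varnothing&188&&&&-178,62,-8&-210,94,-24&\\\hline
&&(0,6)&(1,5)&(2,4)&(3,3)&(7,9)&(8,8)\\\hline
6*&17&53,-30,4&-12,-3,4&-22,-11,6&-224,135,-8&60,-31,0&60,-29,0\\
7*&65&-19,-8,0&16,-21,0&-3,-24,6&-205,122,-24&-1,-10,0&-1,-6,0\\
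\varnothing*&-12&46,-26,4&18,-4,0&24,-2,0&-48,26,-24&18,-26,8&52,-38,24\\\hline
\end{array}$
\end{center}
\end{table}

\textit{Player's gain.} For a hand $(x,y)$ of total 5, we have $\partial V/\partial\sigma(x,y)=2n^2\omega_x\omega_y\Delta_\tau(x,y)$, where
\begin{equation}\label{Delta}
\Delta_\tau(x,y):=\sum\big[g_5(j,k)+\tau(a,b,\varnothing)g_j(5,l)-\tau(a,b,k)g_j(\md{5+k},l)\big].
\end{equation}
The sum runs over the ordered quadruples $(a,b,k,l)$ of distinct remaining cards with $j\le7$. The first term is Player's gain against a standing Banker, and the other two account for Banker's draw. Exchanging $k$ and $l$ in the first term gives, with $x$ and $y$ removed,
\begin{equation}\label{DP}
\Delta_{\bar\tau}(x,y)=(13n-5)P_\varnothing-\sum_{k=0}^9w_kP_k.
\end{equation}
Here Lemma \ref{count} is applied with Banker's hand as the hidden pair:
\begin{align*}
P_\varnothing&:=S(f_\varnothing;(x,y)),& f_\varnothing(j,l)&:=1_{\{j\le7\}}g_5(j,l)+1_{\{j\le5\}}g_j(5,l),\\
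P_k&:=S(f_k;(x,y,k)),& f_k(j,l)&:=1_{\{j\le J_k\}}g_j(\md{5+k},l).
\end{align*}
These cubics are in Table \ref{tabP}. Combining each column as in (\ref{DP}), we obtain
\begin{equation}\label{five}
\begin{aligned}
\Delta_{\bar\tau}(0,5)&=859n^4+291n^3-1039n^2+475n-68,\\
\Delta_{\bar\tau}(1,4)&=859n^4-4010n^3+3417n^2-996n+82,\\
\Delta_{\bar\tau}(2,3)&=859n^4-4158n^3+3839n^2-1548n+234,\\
\Delta_{\bar\tau}(6,9)&=859n^4-14n^3-905n^2+504n-74,\\
\Delta_{\bar\tau}(7,8)&=859n^4+302n^3-883n^2+514n-94.
\end{aligned}
\end{equation}

\begin{table}[tb]
\caption{\label{tabP}The terms $P_k=An^3+Bn^2+Cn+D$ of Player's gain. Under each hand $(x,y)$ are $B,C,D$.}
\begin{center}\footnotesize\setlength{\arraycolsep}{4pt}
$\begin{array}{cr|ccccc}\hline
k&A&(0,5)&(1,4)&(2,3)&(6,9)&(7,8)\\\hline
0&657&-592,173,-12&-551,128,-6&-589,146,-12&-613,188,-20&-613,174,-8\\
1&511&-443,124,-6&-411,86,-6&-421,68,-2&-492,163,-26&-517,164,-4\\
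2&445&-397,110,-6&-395,100,-6&-363,58,-6&-417,130,-14&-458,151,-10\\
3&267&-237,64,-2&-223,46,-2&-207,18,0&-269,88,-8&-276,87,-12\\
4&105&-107,40,-4&-107,26,-12&-91,14,-2&-120,39,-6&-111,36,-6\\
5&145&-127,58,-16&-108,39,-8&-108,39,-8&-88,17,-4&-88,17,-4\\
6&297&-235,72,-20&-232,65,-16&-229,56,6&-151,-2,18&-169,-6,36\\
7&375&-291,82,-10&-355,118,-14&-368,117,0&-203,-4,32&-233,-20,66\\
8&741&-689,214,-24&-705,222,-20&-712,237,-28&-661,192,-12&-693,182,0\\
9&803&-709,206,-24&-700,209,-24&-757,230,-12&-693,186,-12&-693,168,0\\
\varnothing&552&-258,4,8&-562,196,-20&-594,220,-48&-300,0,16&-288,6,32\\\hline
\end{array}$
\end{center}
\end{table}

\section{Banker's best response}\label{banker}

Fix $j\le7$ and $k\ne\varnothing$, and let $f$ be as in (\ref{F0}). The leading coefficient of $F_0$ is
$$
A=25h_0+16(h_1+h_2+h_3+h_4)+12h_5.
$$
Table \ref{tabA} shows that $\eps:=\sgn A$ is $+1$ where $\bar\tau$ draws and $-1$ where it stands. We now bound the lower-order terms.

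Put $\chi_c:=0$ for $1\le c\le4$ and $\chi_c:=1$ otherwise. Summing the definition of $\beta$ over $l$ gives $\sum_l\beta(l)=K+\eta(a)+\eta(b)+\eta(k)$, where
\begin{align*}
K&:=7h_0+2h_1+4h_2+2h_3+4h_4+6\sum_{s=1}^5f(s,s)+2\sum_{l=5}^9f(5,l),\\
\eta(c)&:=2(h_0+\dots+h_4)+2\chi_ch_5+6h_c.
\end{align*}
Call $l$ \textit{adverse} if $\eps(\md{j+l}-j)<0$. Only for such $l$ can $\eps f(s,l)$ be negative. The number $\nu$ of adverse values is $j$ if $\eps=1$ and $9-j$ if $\eps=-1$. With $z^+:=\max(z,0)$, put
$$
\delta:=\sum_l(-\eps f(5,l))^+\le2\nu,\qquad e(c):=\eps\eta(c)+(\eps\gamma(c))^+,
$$
and define the \textit{margin}, an integer that depends on neither $d$ nor $p$, by
$$
\mu:=4(|A|-2\delta)-\eps K-e(a)-e(b)-e(k)-10\nu.
$$

\begin{lemma}\label{margin}
{\rm(a)} If $|A|\ge36$ and $\mu>0$, then $\eps F_p(a,b,k)>0$ for all $d\ge1$ and $0\le p\le1$.

{\rm(b)} If $|A|\ge312$, then $\mu>0$.
\end{lemma}

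\begin{proof}
(a) By (\ref{S}), $F_0=n\sum_l\Gamma(l)-\Gamma(a)-\Gamma(b)-\Gamma(k)$. Each column $f(\cdot,c)$ has one sign, and $\Gamma(c)$ counts at most $W_sn^2$ pairs of total $s$. Hence $\eps\Gamma(c)\le n^2(\eps\gamma(c))^+$. The sum in $r(l)$ has ten terms, so $\eps r(l)\ge-40$ for adverse $l$, while $\eps r(l)\ge0$ otherwise. Finally, the bracket in (\ref{Fp}) is a sum of $f(5,l)$ over remaining cards, so $\eps(F_p-F_0)\ge-2\delta n^3$. Since $n\ge4$ and $|A|\ge2\delta$,
$$
\eps F_p/n^2\ge n(|A|-2\delta)-\eps K-e(a)-e(b)-e(k)-40\nu/n\ge\mu.
$$

(b) We have
$$
\sum_l\beta(l)-\frac A2=\Big(\frac{h_0}2+2h_2+2h_4+6\sum_{c\in R}h_c\Big)-2h_5\sum_{c\in R}(1-\chi_c)+\Big(6\sum_{s=1}^5f(s,s)+2\sum_{l=5}^9f(5,l)\Big).
$$
Since $-2\nu\le\eps h_s\le2(9-\nu)$, the three parts, multiplied by $\eps$, are at most $45(9-\nu)$, $12\nu$, and $80$. Also $|\gamma(c)|\le202$ and $8\delta\le16\nu$. Therefore
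$$
\mu\ge\tfrac72|A|-45(9-\nu)-12\nu-80-606-16\nu-10\nu\ge\tfrac72|A|-1091>0.\qedhere
$$
\end{proof}

There are 31 pairs $(j,k)$ with $|A|<312$. Five of them, marked $*$ in Table \ref{tabA}, will be treated exactly. For the other 26, the table gives the least margin among the hands of total $j$, and it is always positive.

The tightest case is $(j,k)=(4,2)$. There $(h_0,\dots,h_5)=(-5,-7,1,9,7,5)$, $K=47$, $\delta=0$, $\nu=4$, and
$$
(e(0),\dots,e(9))=(-10,0,80,156,156,154,20,20,20,20).
$$
The worst hand is $(5,9)$, with $\mu=380-47-154-20-80-40=39$.

\begin{table}[tb]
\caption{\label{tabA}The leading coefficient $A$ of Banker's gain. Where Lemma \ref{margin}(b) does not apply, the least margin is shown in parentheses, except in the five cases marked $*$.}
\begin{center}\footnotesize\setlength{\arraycolsep}{4pt}
$\begin{array}{c|cccccccc}\hline
k&j=0&1&2&3&4&5&6&7\\\hline
0&1229&819&499&179\ (427)&-141\ (178)&-421&-541&-541\\
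1&1277&1027&617&297\ (803)&-23*&-343&-623&-743\\
2&1075&1075&825&415&95\ (39)&-225\ (486)&-545&-825\\
3&873&873&873&623&213\ (267)&-107\ (210)&-427&-747\\
4&671&671&671&671&421&11*&-309\ (815)&-629\\
5&589&469&469&469&469&219\ (457)&-191\ (471)&-511\\
6&667&387&267\ (595)&267\ (619)&267\ (729)&267\ (671)&17*&-393\\
7&785&465&185\ (318)&65\ (71)&65\ (71)&65\ (43)&65*&-185\ (422)\\
8&903&583&263\ (637)&-17*&-137\ (221)&-137\ (263)&-137\ (293)&-137\ (211)\\
9&1021&701&381&61\ (51)&-219\ (445)&-339&-339&-339\\\hline
\end{array}$
\end{center}
\end{table}

Let $\tau_q$ be the Banker strategy that follows $\bar\tau$ with these exceptions:
\begin{equation}\label{tau}
\begin{array}{ll}
(4,9,8),\ (6,7,8)&\text{draw if }d=1,\\
(6,8,1),\ (7,7,1)&\text{draw if }d\le2,\\
(0,5,4),\ (6,9,4),\ (7,8,4)&\text{stand if }d=1,\\
(1,4,4)&\text{stand if }d\le7,\\
(2,3,4)&\text{stand if }d\le8,\\
(3,3,6)&\text{stand if }d\le3,\\
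(8,8,\varnothing)&\text{draw if }d\ge2,\text{ and with probability }q\text{ if }d=1,\\
(0,6,\varnothing)&\text{draw with probability }q\text{ if }d\ge2.
\end{array}
\end{equation}
Let $I_d$ be the situation in which $q$ is used, and put
\begin{equation}\label{p}
p_1:=\frac1{19},\qquad p_d:=\frac{(3n-1)(2n^2-7n+2)}{n^2(11n-4)},\quad d\ge2.
\end{equation}
Note that $0<p_d<6/11$.

\begin{theorem}\label{thmB}
Let $d\ge1$ and $p=p_d$. Then $F_p(I_d)=0$. In every other situation, $F_p$ is positive if $\tau_q$ draws and negative if $\tau_q$ stands.
\end{theorem}

\begin{proof}
Suppose first that Player draws. Lemma \ref{margin} leaves only the pairs $(j,k)=(3,8)$, $(4,1)$, $(5,4)$, $(6,6)$, $(6,7)$, for which $h_5=3,7,1,-3,-5$. The bracket in (\ref{Fp}) lies between 0 and $nh_5$. Indeed, for $(3,8)$ it is $3n-1$, $3n-2$, or $3n-3$, and for the other pairs $f(5,\cdot)$ has one sign. So $F_p$ lies between $F_0$ and $F_0+\frac{12}{11}h_5n^3$.

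By Table \ref{tabF}, both of these cubics have the asserted sign for all $n=4d$, with eight exceptions. For these we use (\ref{Fp}) itself:
$$
\begin{array}{ccl@{\qquad}ccl}
I&d&F_p(I)&I&d&F_p(I)\\\hline
(0,3,8)&1&-126+320p<0&(6,8,1)&2&-1082+6048p>0\\
(5,8,8)&1&-62+352p<0&(6,9,4)&2&-156+672p>0\\
(4,9,8)&2&-1134+2576p<0&(1,4,4)&8&-7502+53\,940p>0\\
(7,7,1)&3&-12\,310+21\,648p<0&(2,3,4)&9&-36\,006+85\,680p>0
\end{array}
$$
The signs follow from $p_1=1/19$, $p_2,p_3\in(0.3,0.4)$, and $p_8,p_9>0.48$.

Now suppose that Player stands on $t\in\{5,6,7\}$. The quantity (\ref{one}) is within 8 of $nH_j(t)$. If $j\le4$ then $H_j(t)\ge5$, so $F_p>0$. If $j=7$ then $H_j(t)\le-5$, so $F_p<0$. If $j=5$, only Player's hands $(1,4)$ and $(2,3)$ can contribute negatively, and together they contribute at least $-4n^2(n+8)$. His hand $(0,6)$ alone contributes at least $6n^2(7n-8)$, so $F_p>0$.

It remains to treat $j=6$. By (\ref{one}), the coefficient of $p$ in $F_p$ is
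$$
2n^2(11n-4),\quad 2n^2(11n-2),\quad 2n^2(11n-5),\quad 2n^2(11n-6)
$$
for Banker's hands $(0,6)$, $(3,3)$, $(7,9)$, $(8,8)$, and it is $2n(n-1)(11n-4)$ for $(1,5)$ and $(2,4)$. The last row of Table \ref{tabF} then gives
$$
F_p(8,8,\varnothing)-F_p(0,6,\varnothing)\ge2n^2-12n+20>0.
$$
For each of the other four hands, $F_0$ is smaller than for $(0,6)$ by more than $4n^2$, while the coefficient of $p$ is larger by at most $4n^2$. Thus $(8,8)$ has strictly the largest gain and $(0,6)$ strictly the second largest. For $d=1$ we have $F_p(8,8,\varnothing)=-64+1216p=0$. For $d\ge2$,
$$
F_p(0,6,\varnothing)=-2(3n-1)(2n^2-7n+2)+2n^2(11n-4)p=0.
$$
In both cases the ordering gives the other five signs.
\end{proof}

\section{Player's best response}\label{player}

By (\ref{Delta}), we can write $\Delta_{\tau_q}=\Delta_{\bar\tau}+X-Y$, where $X$ comes from the exceptions in (\ref{tau}) with $k\ne\varnothing$, and $Y$ comes from the last two. By (\ref{one}), with $x$ and $y$ removed,
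$$
Y(x,y)=(13n-5)\big[\tau_q(0,6,\varnothing)\,2w_0w_6(11n-2-z)+\tau_q(8,8,\varnothing)\,w_8(w_8-1)(11n-4-z)\big],
$$
where $z=2,2,0,3,4$ for $(x,y)=(0,5),(1,4),(2,3),(6,9),(7,8)$. In particular,
\begin{equation}\label{Y}
Y(2,3)\ge Y(1,4)\ge\max\{Y(0,5),Y(6,9),Y(7,8)\}.
\end{equation}

The term $X(x,y)$ is the total weight of the quadruples of cards $(a,b,k,l)$ that avoid Player's two cards, the weight being $(\bar\tau-\tau_q)(a,b,k)\,g_j(\md{5+k},l)$. When an exception is in force, its nonzero weights are as follows.
\begin{equation}\label{weights}
\begin{array}{lcl}
\text{situations}&\text{triples }(a,b,k)&\text{weight}\\\hline
(4,9,8),\ (6,7,8)&\le4n^3&-1\text{ for }1\le l\le6,\quad+1\text{ for }l=7,8,9\\
(6,8,1),\ (7,7,1)&\le3n^3&-1\text{ for }l=2,\quad-2\text{ for }l=3,4,5\\
j=5,\ k=4&\le16n^3&+1\text{ for }l=4\\
(3,3,6)&\le n^3&-2\text{ for }l=4,\quad-1\text{ for }l=5
\end{array}
\end{equation}
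We need the exact value only for $(1,4)$, where direct counting gives
\begin{align*}
X(1,4)={}&2n^2(n-1)(n-2)1_{\{d\le8\}}+2(n-1)^2(n-2)(n-3)1_{\{d\le7\}}\\
&-n^2(n-1)(3n-2)1_{\{d\le3\}}-n(n-1)(3n-1)(7n-2)1_{\{d\le2\}}\\
&+\big[12n^2(n-1)(n-2)-2n^2(2n-1)(3n-1)\big]1_{\{d=1\}}.
\end{align*}
Thus $\Delta_{\tau_q}(1,4)=9038-21\,432q$ for $d=1$, while for $d\ge2$,
$$
\Delta_{\tau_q}(1,4)=716n^4-3734n^3+3254n^2-966n+82+X(1,4)-8n^2(11n-4)(13n-5)q.
$$
In either case this is strictly decreasing in $q$. Its zero $q_d$ lies in $(0,1)$ and is given by
\begin{equation}\label{q}
\begin{gathered}
q_1=\frac{4519}{10\,716},\quad q_2=\frac{17\,431}{64\,512},\quad q_3=\frac{4\,425\,647}{11\,132\,928},\quad q_8=\frac{316\,815\,305}{585\,842\,688},\\
q_d=\frac{360n^4-1877n^3+1646n^2-500n+47}{4n^2(11n-4)(13n-5)},\quad4\le d\le7,\\
q_d=\frac{358n^4-1867n^3+1627n^2-483n+41}{4n^2(11n-4)(13n-5)},\quad d\ge9.
\end{gathered}
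\end{equation}

\begin{theorem}\label{thmP}
Let $d\ge1$ and $q=q_d$. Then $\Delta_{\tau_q}$ is zero at $(1,4)$, negative at $(2,3)$, and positive at $(0,5)$, $(6,9)$, and $(7,8)$.
\end{theorem}

\begin{proof}
We compare each hand with $(1,4)$. By (\ref{Y}), the term $Y$ can only help. The term $X(x,y)$ is a constant minus the weight of the quadruples from the full shoe that contain one of Player's cards. Among the quadruples with given values, a fraction at most $1/n$ have one of his cards in a given position, because his two cards differ in value.

By (\ref{weights}), the total absolute weight is at most $(36+21+16+3)n^4=76n^4$. So $X(x,y)$ is within $304n^3$ of the constant, and any two values of $X$ differ by at most $608n^3$. By (\ref{five}), $\Delta_{\bar\tau}$ at $(0,5)$, $(6,9)$, and $(7,8)$ exceeds $\Delta_{\bar\tau}(1,4)$ by more than $2900n^3$. This settles those three hands.

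For $(2,3)$ we use the signs in (\ref{weights}). The positive weight on quadruples containing a given 1 or a given 4 is at most $6n^3$ from the first row and $(16+16+4)n^3$ from the third. The negative weight on quadruples containing a given 2 or a given 3 is, in absolute value, at most $8n^3$, $9n^3$, and $6n^3$ from the first, second, and fourth rows. Hence $X(2,3)-X(1,4)\le65n^3$. On the other hand, for $n=4,8,\dots$,
$$
\Delta_{\bar\tau}(2,3)-\Delta_{\bar\tau}(1,4)=-148n^3+422n^2-552n+152<-74n^3.\qedhere
$$
\end{proof}

\section{Solution under Model B3}\label{solution}

\begin{theorem}\label{main}
Consider Model B3 with $d\ge1$ decks, and let $n=4d$. Player's unique optimal mixed strategy is (\ref{sigma}), with $p=p_d$ as in (\ref{p}). Banker's unique optimal mixed strategy is the rule (\ref{custom}) modified by (\ref{tau}), with $q=q_d$ as in (\ref{q}). The value to Player is
\begin{gather*}
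v_1=-\frac{37\,833\,961}{2\,901\,089\,100},\qquad v_2=-\frac{49\,424\,010\,137}{3\,823\,801\,581\,600},\\
v_3=-\frac{31\,717\,439\,249}{2\,461\,444\,457\,472},\qquad v_8=-\frac{2\,789\,416\,947\,665\,657}{217\,430\,324\,984\,396\,160},
\end{gather*}
and otherwise $v_d=-2L/[(11n-4)(13n)_6]$, where
\begin{align*}
L={}&339\,518n^7-479\,605n^6+198\,040n^5+37\,938n^4\\
&\quad-61\,907n^3+22\,298n^2-3462n+188,\qquad4\le d\le7,\\
L={}&339\,784n^7-488\,804n^6+211\,619n^5+30\,174n^4\\
&\quad-59\,301n^3+21\,448n^2-3238n+164,\qquad d\ge9.
\end{align*}
\end{theorem}

\begin{remark}
On substituting $n=4d$, this is the theorem of Ethier and G\'amez (2013), with uniqueness added and one number corrected. Their arXiv version prints $v_1=-3\,439\,451/25\,482\,800\approx-0.135$. That denominator contains the prime 479, whereas $p_1=1/19$ forces the denominator of $v_1$ to divide $19\cdot(52)_6$. The correct value is about $-0.0130413$, and its numerator is $11\times3\,439\,451$.
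\end{remark}

\begin{proof}
Theorems \ref{thmB} and \ref{thmP}, together with the strict monotonicity of $\Delta_{\tau_q}(1,4)$ in $q$, verify the hypotheses of Lemma \ref{test}. So the stated drawing probabilities are the only optimal ones. Each side randomizes at a single decision, so these probabilities determine the mixed strategies.

Let $q=q_d$. Since Player is indifferent at $(1,4)$, we have $(13n)_6\,v_d=V(\sigma_0,\tau_q)$. If Banker ignored $k$ and applied Player's rule $\sigma_0$ to his own hand, the exchange $(x,y,k)\leftrightarrow(a,b,l)$ would reverse the payoff, and $V$ would be 0. Hence, by (\ref{dB}), for every $\tau$,
$$
V(\sigma_0,\tau)=\sum_{I=(a,b,k)}\big(\sigma_0(a,b)-\tau(I)\big)m(I)F_0(I).
$$
For $\tau=\bar\tau$, every nonzero term can be read from Table \ref{tabF}. The totals $j=3,4,5,6$ contribute $n^2$ times
\begin{align*}
&-272n^4+1304n^3-986n^2+266n-12,\\
&-15\,088n^4+14\,192n^3-5124n^2+816n-48,\\
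&-46\,044n^4+58\,136n^3-28\,432n^2+6608n-644,\\
&-1312n^4+452n^3+334n^2-70n,
\end{align*}
respectively. Consequently
\begin{align*}
(13n)_6\,v_d={}&-n^2(62\,716n^4-74\,084n^3+34\,208n^2-7620n+704)\\
&+\sum_I\big(\bar\tau(I)-\tau_q(I)\big)m(I)F_0(I),
\end{align*}
where $I$ runs over the twelve situations in (\ref{tau}), all of which are in Table \ref{tabF}. For $d\ge9$ the last sum is
$$
-(13n-5)\big[n(n-1)F_0(8,8,\varnothing)+8n^2q_dF_0(0,6,\varnothing)\big].
$$
For $2\le d\le8$, add to this
\begin{align*}
&2n^3F_0(2,3,4)+2n^2(n-1)F_0(1,4,4)1_{\{d\le7\}}+n^2(n-1)F_0(3,3,6)1_{\{d\le3\}}\\
&\qquad-\big[2n^3F_0(6,8,1)+n^2(n-1)F_0(7,7,1)\big]1_{\{d=2\}}.
\end{align*}
Substituting (\ref{q}) and expanding gives the stated values for $d\ge2$. For $d=1$, the polynomial term, the ten exceptions with $k\ne\varnothing$, and the situation $(8,8,\varnothing)$ give
$$
(52)_6\,v_1=-189\,303\,552-1\,872\,736+\frac{289\,216}{19}=-\frac{3\,632\,060\,256}{19},
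$$
which yields the stated $v_1$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Deloche, R. and Oguer, F. (2007) Baccara and perfect Bayesian equilibrium. In \textit{Optimal Play: Mathematical Studies of Games and Gambling} (S. N. Ethier and W. R. Eadington, eds.), University of Nevada, Reno, 195--210.
\item Downton, F. and Lockwood, C. (1975) Computer studies of baccarat, I: Chemin-de-fer. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{138} 228--238.
\item Ethier, S. N. and G\'amez, C. (2013) A game-theoretic analysis of baccara chemin de fer. \textit{Games} \textbf{4} 711--737. arXiv:1305.5468.
\item Ethier, S. N. and Lee, J. (2023) A game-theoretic analysis of baccara chemin de fer, II. arXiv:2308.00118.
\item Foster, F. G. (1964) A computer technique for game-theoretic problems I: Chemin-de-fer analyzed. \textit{Computer J.} \textbf{7} 124--130.
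\item Griffin, P. A. (1979) \textit{The Theory of Blackjack}. GBC Press, Las Vegas.
\item Kemeny, J. G. and Snell, J. L. (1957) Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64} 465--469.
\item Kuhn, H. W. (1953) Extensive games and the problem of information. In \textit{Contributions to the Theory of Games II}, Princeton University Press, 193--216.
\end{list}

\end{document}
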